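# Set Twister Approximation by Rounding and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Set Twister of Zhou, Rao and Ribeiro represents a sequence by a degree-$k$ polynomial in sum-pooled features. Their main theorem says that it approximates $k$-ary permutation-invariant functions in mean, and their argument rests on the completeness of product orthogonal systems. We give a proof that uses no basis. If the entries of a sequence are rounded to a grid, a $k$-ary function becomes *exactly* a degree-$k$ polynomial in the cell counts, and this polynomial is already a Set Twister. The proof is elementary, applies to bounded kernels and to all sequence lengths at once, and gives convergence whenever the target is measurable, which is necessary. It also controls the terms with repeated indices, which the original series expansion does not.

## 1 Introduction

This note concerns functions of a variable-length sequence $h=(h_1,\dots,h_n)$ that ignore the order of its entries, as a node classifier should ignore the order of a node's neighbors. DeepSets (Zaheer et al. 2017) builds such functions from sums $\sum_i\phi(h_i)$. Interactions among $k$ entries can be modeled by summing a kernel over $k$-tuples (Murphy et al. 2019), but this takes on the order of $n^k$ evaluations.

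The Set Twister (Zhou, Rao and Ribeiro 2021) multiplies $k$ DeepSets sums together, at a cost linear in $n$. Theorem 1 of that paper states that linear combinations of these products approximate, in mean, every $k$-ary function with a Riemann integrable kernel.

The argument given there has several layers. It quotes the completeness theorem for products of two orthogonal systems and extends it to many variables. It then merges reordered basis functions using unspecified constants, substitutes the expansion into the sum over $k$-tuples, and replaces the basis functions by networks. The quoted theorem carries the analytic work. The substitution also has a gap: tuples with a repeated index lie in a null set, where mean convergence of the kernel gives no information.

**Contributions.** We prove the theorem by approximating the input instead of expanding the kernel. There are three steps:

1. Rounding the input to a fine grid changes the target little.
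2. On rounded inputs, the target equals a Set Twister whose features are the indicators of the grid cells.
3. Networks approximate these indicators.

For a Riemann integrable target, the first step is Darboux's criterion. The second is a regrouping of a finite sum, and the third uses only Hölder's inequality and the hypothesis on the networks. One further paragraph, using the density of continuous functions in $L^2$, extends the first step to every bounded measurable target. No theorem about orthogonal systems or tensor products is used, nor is the Stone–Weierstrass theorem.

## 2 The Set Twister Architecture

We first recall the model. Entries lie in a cube $[a,b]^d$, which we rescale to $D=[0,1]^d$, and outputs lie in $\mathbb R^{d_{\rm rep}}$. We write $[M]=\{1,\dots,M\}$, $|\cdot|$ for the Euclidean norm, $\odot$ for the coordinatewise product, and $\mathbf e=(1,\dots,1)$.

**Definition 1 (Set Twister).** Let $M\ge k$. Given features $\phi_1,\dots,\phi_M:D\to\mathbb R^{d_{\rm rep}}$ and coefficients $\alpha_{u_1,\dots,u_k}\in\mathbb R^{d_{\rm rep}}$, put, for $h\in D^n$,

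$$
\bar f_{M,k}(h)=\sum_{1\le u_1\le\dots\le u_k\le M}\alpha_{u_1,\dots,u_k}\odot\Big(\sum_{i=1}^n\phi_{u_1}(h_i)\Big)\odot\cdots\odot\Big(\sum_{i=1}^n\phi_{u_k}(h_i)\Big).\tag{1}
$$

The full architecture applies an output network to (1). The theorem concerns (1) alone.

**Definition 2 (Universal approximators).** A class $\Phi\subset L^{2k}(D;\mathbb R^{d_{\rm rep}})$ is *universal* if every continuous map $D\to\mathbb R^{d_{\rm rep}}$ is an $L^{2k}$-limit of members of $\Phi$.

This is weaker than the usual requirement of uniform approximation. For example, MLPs with one hidden layer, biases and a continuous non-polynomial activation approximate every continuous map uniformly on $D$ (Leshno et al. 1993), so they form a universal class.

## 3 Analysis of Set Twister

Theorem 1 below is the approximation theorem of Zhou, Rao and Ribeiro, with its assumptions written out. This section gives the construction, and Appendix A completes the proofs. We begin with the targets.

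**Definition 3 ($k$-ary permutation-invariant functions).** The $k$-ary function with *kernel* $\vec f:D^k\to\mathbb R^{d_{\rm rep}}$ is

$$
\bar f(h)=\sum_{i_1,\dots,i_k\in[n]}\vec f(h_{i_1},\dots,h_{i_k}),\qquad h\in D^n,\ n\ge1.\tag{2}
$$

The kernel need not be symmetric, and the indices may repeat. Convergence *in mean* at length $n$ is convergence in the norm $\|F\|_n=(\int_{D^n}|F|^2)^{1/2}$.

**Theorem 1.** *Let $\vec f$ be bounded, as every Riemann integrable kernel is, and let $\Phi$ be universal. There are Set Twisters $\bar f_{M,k}$, $M\ge k$, with features in $\Phi$ and parameters independent of $n$, such that*

$$\lim_{M\to\infty}\|\bar f_{M,k}-\bar f\|_n=0$$

*for every $n$ at which $\bar f$ is Lebesgue measurable on $D^n$.*

Measurability is implicit in the original statement and costs no generality, since a limit in mean of measurable functions is measurable. It holds at every length if the kernel is Borel. Section 5 explains why we mention it.

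The proof relies on rounding. Partition $D$ into $M=m^d$ cubical *cells* $C_1,\dots,C_M$ of side $1/m$, and choose a *tag* $c_u\in C_u$ in each. The associated *rounding* $q$ sends every point of $C_u$ to $c_u$. It acts on sequences entry by entry.

**Lemma 1.** *Let $L$ be a finite set of lengths, let $F$ be bounded and measurable on $D^n$ for each $n\in L$, and let $\varepsilon>0$. For all large $m$, there are tags such that $\|F\circ q-F\|_n<\varepsilon$ for all $n\in L$. If $F$ is Riemann integrable on each of these $D^n$, any tags will do.*

Now let $N_u(h)=\sum_{i=1}^n1_{C_u}(h_i)$ be the number of entries in cell $u$. For each $v\in[M]^k$, exactly $N_{v_1}(h)\cdots N_{v_k}(h)$ index tuples satisfy $h_{i_1}\in C_{v_1},\dots,h_{i_k}\in C_{v_k}$. Grouping the terms of (2) by cells therefore gives

$$
\boxed{\ \bar f(q(h))=\sum_{v\in[M]^k}\vec f(c_{v_1},\dots,c_{v_k})\,N_{v_1}(h)\cdots N_{v_k}(h).\ }\tag{3}
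$$

After equal monomials are collected, the right side is the Set Twister (1) with

$$
\phi_u=1_{C_u}\,\mathbf e,\qquad
\alpha_{u_1,\dots,u_k}=\sum_{v}\vec f(c_{v_1},\dots,c_{v_k}),\tag{4}
$$

where $v$ runs over the distinct rearrangements of $(u_1,\dots,u_k)$. Identity (3) holds for every sequence of every length, with the repeated indices included. Lemma 1 makes its left side close to $\bar f$, so it remains only to replace the indicators by members of $\Phi$.

In Theorem 1 the parameters may change with $M$. Zhou, Rao and Ribeiro also describe their model as a truncated series, and that form is a formal consequence of the theorem.

**Proposition 1.** *In Theorem 1, the features $\phi_u\in\Phi$ and the coefficients $\alpha_{u_1,\dots,u_k}$ can be chosen independently of $M$.*

## 4 Related Work

**Permutation invariance.** Grids are a familiar tool for set functions. The universality proof for PointNet records which cells are occupied (Qi et al. 2017). The closest argument to ours is that of Han et al. (2019, Section 3). They tabulate a continuously differentiable symmetric function of fixed length on a lattice, write the symmetrized box indicators as permanents, and apply Ryser's formula to reach a DeepSets form with a nonlinear output map. We use the same tabulation idea. For a $k$-ary target, identity (3) removes the permanents and the output map, and gives degree $k$ at every length.

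**Series decomposition.** Expanding a kernel in a product basis and then exchanging sums with products is the method of Zhou, Rao and Ribeiro (2021). It is also the "density trick" of the atomic cluster expansion (Drautz 2019; Ho, Gutleb and Ortner 2024). The completeness proof of Dusson et al. (2019) treats continuous or smoother kernels and invokes the density of tensor products. Uniform density results of this kind, such as Stone–Weierstrass, settle the continuous case of Theorem 1, but the quoted result then does the approximation, and discontinuous kernels need a further argument. Identity (3) is the density trick for cell indicators. Its advantage is that the left side is the target itself at a nearby point, so no expansion has to be shown to converge. Borisov and Volodko (2009) point out, in the setting of V-statistics, that orthogonal expansions do not see the diagonal values of a kernel.

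**Random Riemann sums.** Drawing tags at random to pass from Riemann to Lebesgue integrable functions is an idea found in Kieffer and Stanojević (1982); see also Pruss (1996). The second half of the proof of Lemma 1 adapts it to one set of tags shared by all $n$ coordinates. The ingredients of our proof are thus classical, and our contribution is to combine them into a short and complete proof of Theorem 1.

## 5 Examples

One family of kernels shows the role of repeated indices. None of this section is needed for the proofs. Take $k=2$, $d=d_{\rm rep}=1$ and $A\subset[0,1]$. Let $\vec f(x,y)=1$ if $x=y\in A$, and let $\vec f(x,y)=0$ otherwise. This kernel is bounded and vanishes off the diagonal, so it is Riemann integrable for every $A$.

**The orthogonal series can have the wrong limit.** Let $A=[0,1]$. All generalized Fourier coefficients of $\vec f$ vanish, so the series in the original argument is identically zero, whereas $\bar f\ge n$. Identity (3) gives $\sum_uN_u(h)^2$ instead. This equals $\bar f(h)$ whenever the entries lie in distinct cells, hence outside a set of volume at most $\binom n2/M$.

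**The target need not be Riemann integrable.** At length $1$ we have $\bar f=1_A$. For $A=\mathbb Q\cap[0,1]$, this is measurable but not Riemann integrable. The second half of the proof of Lemma 1 is needed only for targets of this kind.

**The target need not be measurable.** If $A$ is not Lebesgue measurable, no measurable functions converge in mean to $\bar f=1_A$ at length $1$. So the original theorem must be read as a statement about measurable targets, all of which Theorem 1 covers.

## 6 Conclusion

A $k$-ary function of a rounded sequence is a homogeneous polynomial of degree $k$ in the sequence's histogram. This observation proves the Set Twister approximation theorem without orthogonal expansions, and it identifies the coefficients as finite sums of kernel values. For bounded kernels, the resulting theorem holds at exactly those lengths where approximation in mean is possible.

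---

# Supplementary Material

## A Proof of results

We prove the rounding lemma first, then the theorem, and finally its series form.

**Lemma 1 (restated).** *Let $L$ be a finite set of lengths, let $F$ be bounded and measurable on $D^n$ for each $n\in L$, and let $\varepsilon>0$. For all large $m$, there are tags such that $\|F\circ q-F\|_n<\varepsilon$ for all $n\in L$. If $F$ is Riemann integrable on each of these $D^n$, any tags will do.*

*Proof.* Suppose first that $F$ is Riemann integrable. The points $h$ and $q(h)$ lie in the same box $C_{u_1}\times\dots\times C_{u_n}$. So for each component $F_r$, the quantity $\|F_r\circ q-F_r\|_n^2$ is at most $2\sup|F_r|$ times the gap between the upper and lower Darboux sums of $F_r$ on these boxes. This gap does not depend on the tags and tends to $0$ as $m\to\infty$.

In general, put $\delta=\varepsilon/4$. Since continuous functions are dense in $L^2(D^n)$, we can write $F=G+R$ with $G$ continuous and $\sum_{n\in L}\|R\|_n^2<\delta^2$. Then $|R|\le B$ for some constant $B$, and

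$$
\|R\circ q\|_n^2=\sum_{u\in[M]^n}M^{-n}\,|R(c_{u_1},\dots,c_{u_n})|^2.
$$

The terms in which two of $u_1,\dots,u_n$ coincide total at most $\binom n2B^2/M$. Let $S_n$ be the sum of the other terms, and draw the tags independently and uniformly from their cells. Each term of $S_n$ then has expectation $\int_{C_{u_1}\times\dots\times C_{u_n}}|R|^2$, so $\mathbb E\sum_{n\in L}S_n<\delta^2$. Fix tags with $\sum_{n\in L}S_n<\delta^2$. For large $m$, applying the first paragraph to $G$ gives

$$
\|F\circ q-F\|_n\le\|R\circ q\|_n+\|G\circ q-G\|_n+\|R\|_n<2\delta+\delta+\delta=\varepsilon.\qquad\square
$$

**Theorem 1 (restated).** *Let $\vec f$ be bounded and let $\Phi$ be universal. There are Set Twisters $\bar f_{M,k}$, $M\ge k$, with features in $\Phi$ and parameters independent of $n$, such that $\|\bar f_{M,k}-\bar f\|_n\to0$ for every $n$ at which $\bar f$ is Lebesgue measurable on $D^n$.*

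*Proof.* Fix $j\ge1$, and let $L$ consist of the lengths $n\le j$ at which $\bar f$ is measurable. By Lemma 1, there is a rounding $q$, with at least $k$ cells, such that $\|\bar f\circ q-\bar f\|_n<1/j$ for all $n\in L$. By (3) and (4), $\bar f\circ q$ is a Set Twister with features $1_{C_u}\mathbf e$.

Each $1_{C_u}$ is the $L^{2k}$-limit of the continuous functions $\max\{0,1-t\operatorname{dist}(\cdot,C_u)\}$ as $t\to\infty$. Hence these features lie in the $L^{2k}$-closure of $\Phi$. For fixed coefficients, (1) depends continuously on the features, because each product is multilinear in its factors and, by the Hölder and triangle inequalities,

$$
\Big\|\Big(\sum_i\psi_1(h_i)\Big)\odot\cdots\odot\Big(\sum_i\psi_k(h_i)\Big)\Big\|_n\le n^k\prod_{s=1}^k\|\psi_s\|_{L^{2k}(D)}.
$$

Replacing the indicators by close enough members of $\Phi$ therefore gives a Set Twister $T_j$ with $\|T_j-\bar f\|_n<1/j$ for all $n\in L$.

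Let $T_j$ have $M_j$ features. Adding features with zero coefficients changes nothing, so we may assume $M_1<M_2<\cdots$ and take $\bar f_{M,k}=T_j$ for $M_j\le M<M_{j+1}$. For $M<M_1$, take all coefficients to be zero. $\square$

**Proposition 1 (restated).** *In Theorem 1, the features and the coefficients can be chosen independently of $M$.*

*Proof.* We use the standard device of telescoping in small steps. A linear combination of Set Twisters is again a Set Twister: concatenate the feature lists, and give coefficient zero to every product that mixes two lists. So with $T_j$ as above and $T_0=0$, each $\Delta_j=T_j-T_{j-1}$ is a Set Twister.

Keeping only an initial segment of the features of $\Delta_j$ gives finitely many truncations $P$. Choose an integer $r_j\ge1$ such that $\|P\|_n\le r_j/j$ for all these $P$ and all $n\le j$. Now concatenate $r_1$ copies of $\Delta_1/r_1$, then $r_2$ copies of $\Delta_2/r_2$, and so on. This defines one infinite list of features and coefficients. Its truncation to the first $M$ features has the form

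$$(1-\theta)T_{j-1}+\theta T_j+P/r_j,\qquad 0\le\theta\le1,$$

where $P$ is a truncation of $\Delta_j$, and $j\to\infty$ as $M\to\infty$. If $\bar f$ is measurable on $D^n$ and $j\ge n$, the distance from this function to $\bar f$ is at most

$$\max\{\|T_{j-1}-\bar f\|_n,\ \|T_j-\bar f\|_n\}+1/j,$$

which tends to $0$. $\square$
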